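# A Phase Transition to Universal Computation in Random Boolean Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functions computed by randomly wired layered Boolean circuits of width $L$ and depth $D$. Suppose that damage spreads at an interior fixed point or two-cycle of the density recursion, and that the gates satisfy a condition limiting their resemblance to parity. NOR gates, majority gates and Kauffman's random truth tables in the chaotic regime all qualify. We prove that, for $D\le L^{1/8}$, almost every such circuit is universal: substituting constants and literals for its inputs yields every circuit of size up to $L^{1/8}$ and depth up to a small constant times $D/\log L$. For polynomial depths in this range, a typical circuit therefore has an equivalent of polynomial size and polylogarithmic depth if and only if $\mathbf P\subseteq\mathbf{NC}/\mathrm{poly}$. If the cycle is attracting, a one-output version holds at every polynomial depth, with all but $o(L)$ input bits random. In contrast, if damage heals on all interior cycles and no boundary cycle is marginal, almost every circuit collapses to depth $O(\log^3L)$ on all inputs. Hardness for entirely random inputs remains open.

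## 1. Introduction

Random instances of a hard problem often fall into easy and hard phases [1]. The easy phases can be established by exhibiting algorithms. The evidence for a hard phase is usually that particular algorithms fail, because reductions produce structured instances that a random ensemble almost never contains.

Machta, DeDeo, Mertens and Moore [2] brought this subject to parallel computation. The relevant classes are $\mathbf P$ and $\mathbf{NC}$, the latter consisting of problems solvable in polylogarithmic time with polynomially many processors. Evaluating a Boolean circuit is $\mathbf P$-complete [3], and they asked for which gate ensembles a *random* circuit is inherently sequential. They identified ensembles that are easy because the truth values saturate, and argued heuristically that the others are hard.

We answer this question for a large class of ensembles, in the following form. Draw a circuit at random. Can the function it computes also be computed, on every input, by a shallow circuit of polynomial size? The circuit is typical, and none of its gates or wires may be altered by a reduction. Only its input may be chosen.

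We find that the answer is governed by the growth of small perturbations, or *damage*. Where damage heals, the circuit collapses to polylogarithmic depth, whether or not it saturates. Where damage spreads, and the gates are not too much like parity, the circuit is a programmable computer. A single random circuit of suitable depth then contains every circuit of size $L^{1/8}$ and somewhat smaller depth, where $L$ is its width. Parallelizing it would parallelize all of $\mathbf P$, nonuniformly.

This changes the phase diagram proposed in [2]. The unsaturated AND/OR circuits with three or more inputs per gate, believed hard there, are easy on all inputs. NOR circuits, which are easy on random inputs, are universal. So are circuits made of the chaotic five-input connective introduced in [2].

Damage spreading in Kauffman's networks [4] was analyzed by Derrida and Pomeau [5], whose annealed model is a random layered circuit. Its relation to average sensitivity appears in [6]. Functions computed by random formulas and layered machines were studied in [7–10]. Some of this work shows that all functions of $n$ variables become equally likely, but a probability of $2^{-2^n}$ reaches only about $\log\log L$ variables at width $L$. Counting arguments show that random reversible circuits cannot be greatly reduced in *size* [11], which does not exclude shallow equivalents of polynomially larger size. In [12], Lyapunov exponents are related to the performance of optimization methods for parallel evaluation. Whether computation requires the "edge of chaos" has long been debated [13,14], and [15] asks whether fully chaotic systems can be universal. We know of no earlier reduction from general circuits to typical members of the ensembles of [2].

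Our method is related to the control of chaos [16], which was applied to Boolean networks in [17]. Those schemes intervene while the system runs. Here all control must be encoded in the input, so we start with exponentially many candidate inputs and discard those that behave incorrectly. We also borrow from spin glass theory the principle that a concentrated overlap makes randomly chosen sites nearly independent [18].

Section 2 defines the phases and states the results. Sections 3 and 4 prove universality, and Sec. 5 proves collapse. Section 6 treats particular ensembles, and Sec. 7 discusses what remains open.

## 2. Random Circuits and Their Phases

An *ensemble* is a fixed distribution on connectives $f:\{0,1\}^k\to\{0,1\}$. A circuit has levels $0,\dots,D$, each with $L$ sites. Level $0$ holds the inputs and level $D$ the outputs. Every site on a level $t\ge1$ is a gate. It draws a connective from the ensemble, and each of its $k$ ports reads a uniformly random site on level $t-1$. All choices are independent. Constants may depend on the ensemble, and $L$ is always large.

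The *density* of a state is its fraction of ones. Let $x$ have independent bits of mean $\tau$, and put

$$
F(\tau)=\Pr[f(x)=1],\qquad s(\tau)=\sum_{j=1}^k\Pr[f(x)\ne f(x\oplus e_j)].
$$

Thus $F$ is the density recursion of [2], and $s$ is the factor by which a little damage grows in one level. Write $s=s^++s^-$, according to whether raising the input raises or lowers the output. Differentiation gives $F'=s^+-s^-$, so $|F'|\le s$.

A *cycle* is an orbit $(\tau_t)$ of $F$ with period $q\in\{1,2\}$. Its *gain* is

$$
\Lambda=\prod_{t<q}s(\tau_t).
$$

A cycle lies either in the interior $(0,1)$ or in the boundary $\{0,1\}$. It is *attracting* if $\prod_{t<q}|F'(\tau_t)|<1$. An ensemble is

- *spreading* if some interior cycle has $\Lambda>1$;
- *healing* if every interior cycle has $\Lambda<1$ and no boundary cycle has $\Lambda=1$;
- *marginal* otherwise, in which case some cycle has gain exactly $1$.

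Spreading alone cannot give universality, since circuits of XOR gates compute only affine functions. For $a,b\in\{0,1\}^k$, let $[a,b]$ be the smallest subcube containing both. An input $j$ that varies on this subcube is *linear* there if flipping it changes $f$ at every point of the subcube. Let $\mathrm{lin}(f;a,b)$ be the number of such inputs. We call an ensemble *blockable* if either

$$
\mathbb E\,\mathrm{lin}(f;a,b)\le\Pr[f(a)\ne f(b)]\quad\text{for all }a,b,\text{ strictly for some }a,b,\tag{1}
$$

or it consists of a single nonconstant connective with no linear input on the full cube. Section 6 shows that this holds for all spreading mixtures of monotone, NAND, NOR and threshold gates, and for all spreading Kauffman ensembles.

A *target* is a circuit $G$ on variables $z_1,\dots,z_n$, with two-input AND and OR gates and optional negations on its wires. Its size counts variables and gates. A *program* assigns to each of the $L$ inputs a constant or a literal $z_i$ or $\neg z_i$; this is a projection in the sense of [19]. A circuit *contains* $G$ if, under some program, every output of $G$ is computed by one of its outputs.

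**Theorem 1 (Universality).** *For a spreading, blockable ensemble there is a constant $A$ with the following property. If $D\le L^{1/8}$, then with probability at least $1-\exp(-L^{1/5})$ the random circuit contains every target of size at most $L^{1/8}$ and depth at most $D/(A\log L)$. If the ensemble and the target are monotone, the program needs no negated variables.*

**Theorem 2 (Deep circuits and nearly random inputs).** *Suppose a blockable ensemble has an attracting interior cycle $(\tau_t)$ with $\Lambda>1$. Let $D\le\exp(L^{1/9})$, and let $x\in\{0,1\}^L$ have independent bits of mean $\tau_0$. For a suitable constant $A$, with probability $1-o(1)$ the circuit contains, up to negation of the output, every one-output target of size at most $L^{1/9}$ and depth between $1$ and $D/(A\log L)$. The programs can be chosen to agree with $x$ outside the first $L^{0.995}$ positions.*

**Theorem 3 (Collapse).** *For a healing ensemble and $D$ polynomial in $L$, there is a deterministic PRAM algorithm, using $O(\log^3L)$ time and polynomially many processors, that is correct on all inputs with probability $1-o(1)$ over the circuit. With probability $1-o(1)$, the circuit also has an equivalent of polynomial size and depth $O(\log^3L)$.*

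An *equivalent* is a circuit of bounded fan-in that computes the same function. The class $\mathbf{NC}/\mathrm{poly}$ consists of the problems with circuits of polynomial size and polylogarithmic depth, with no uniformity requirement.

**Corollary 4.** *Fix a spreading, blockable ensemble and let $D=\lfloor L^\gamma\rfloor$. Assume $0<\gamma\le1/8$, or any $\gamma>0$ in the setting of Theorem 2.*

*(i) $\mathbf P\subseteq\mathbf{NC}/\mathrm{poly}$ if and only if, for some constant $c$ and all large $L$, the random circuit has an equivalent of size $L^c$ and depth $\log^cL$ with probability at least $1/c$.*

*(ii) If the ensemble is monotone and $\gamma$ is small enough, then with probability $1-o(1)$ every monotone equivalent, of any size, has depth $\Omega(D/\log L)$.*

*Proof.* In (i), the forward direction holds because circuit evaluation is in $\mathbf P$. Conversely, given a target, take $L$ to be a sufficiently large fixed power of its size. Some circuit both contains the target and has a shallow equivalent. Substitute the program into that equivalent.

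For (ii) we use the theorem of Raz and McKenzie [20]. It gives an $\epsilon_0>0$ such that, for $\log^2n\le h\le n^{\epsilon_0}$, some function of $n$ variables has monotone circuits of polynomial size and depth $h$, but requires monotone depth $\Omega(h)$. Take $n$ to be a small power of $L$ and $h=\lfloor D/(A\log L)\rfloor$. Programs without negations preserve monotonicity, so Theorem 1 transfers the bound. ∎

Part (ii) is unconditional, and it is tight to within the factor $\log L$.

## 3. Analysis of Spreading Ensembles

Fix an interior cycle with $\Lambda>1$, and write $s_t=s(\tau_t)$ and $s_t^\pm=s^\pm(\tau_t)$.

Under a program, each site carries a function of $z$. Call the site *active* if this function is nonconstant. The state of a level at $z=0$ is the program's *background* on that level. Left alone, active sites would multiply and fill the circuit. We will maintain a large family of programs with the same active sites and different backgrounds. Passing to a subfamily lets us choose the values on the inactive ports of a gate, and so decide whether it transmits a signal.

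### 3.1 Pairs of backgrounds

Let $Q(\tau,d)$ be the law of two bits that each have mean $\tau$ and differ with probability $d$. If the pairs $(a_j,b_j)$ are independent with law $Q(\tau_t,d)$, put $\Phi_t(d)=\Pr[f(a)\ne f(b)]$. This is the map of Derrida and Pomeau.

Let $w_j\ge0$ be the expected weight of $f$ at degree $j$ in the $\tau_t$-biased Fourier basis. The standard formulas for noise stability and total influence [21] give

$$
\Phi_t(d)=2\sum_{j\ge1}w_j(1-\rho^j),\qquad \rho=1-\frac{d}{2\tau_t(1-\tau_t)},\qquad \sum_j jw_j=\tau_t(1-\tau_t)s_t .\tag{2}
$$

Also $\sum_{j\ge1}w_j=\mathbb E\,\mathrm{Var}f\le\tau_{t+1}(1-\tau_{t+1})$. Hence $\Phi_t$ is an increasing concave map from $I_t=[0,2\tau_t(1-\tau_t)]$ into $I_{t+1}$, with $\Phi_t(0)=0$ and $\Phi_t'(0)=s_t$.

The composition over one period has slope $\Lambda>1$ at zero. By concavity it has a unique positive fixed point $d_0\in I_0$, at which its slope lies in $[0,1)$. Put $d_{t+1}=\Phi_t(d_t)$ and $Q_t=Q(\tau_t,d_t)$. Each $Q_t$ gives positive probability to all four pairs. For a single connective the variance bound is an equality, so $d_t=2\tau_t(1-\tau_t)$ and $Q_t$ is a product measure.

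Now single out a port $j$, and draw $(a,b)$ from $Q_t^{k-1}$ on the other ports. Say that $j$ *can be blocked* if fixing the other ports to some $c\in[a,b]$ makes $f$ constant. Put

$$
\beta_t=\sum_j\Pr[j\text{ cannot be blocked}].
$$

For a pair drawn on all $k$ ports, $j$ is linear exactly when $a_j\ne b_j$ and $j$ cannot be blocked. Averaging (1) over $Q_t^k$ therefore gives

$$
d_t\beta_t<d_{t+1}.\tag{3}
$$

For a single connective with no linear input, we allow any $c\in\{0,1\}^{k-1}$ in the definition. Then $\beta_t=0$, and (3) holds again.

Over a period, the product of the $s_t$ exceeds one and the product of the $\beta_t$ is less than one. Wanted signals can thus be amplified and unwanted ones suppressed, provided the values $c$ are really at our disposal.

**Lemma 5.** *Let $\mathcal P$ be a set of at least $L$ programs with the same $o(L)$ active sites on level $t$. Suppose their backgrounds have densities $\tau_t+o(1)$ and pairwise relative Hamming distances $d_t+o(1)$. Choose $r\le k$ inactive sites independently and uniformly. Call $c\in\{0,1\}^r$ available if at least a fraction $1/L$ of the programs give these sites the values $c$.*

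*The choice of sites can be coupled with a pair $(a,b)$ of law $Q_t^r$ so that, with probability $1-o(1)$, every $c\in[a,b]$ is available. For a single connective, every $c\in\{0,1\}^r$ is available with probability $1-o(1)$.*

*Proof.* Let $\nu$ be the law of the values at the chosen sites under a uniform member of $\mathcal P$. Let $\nu'$ be the product of its marginals. For backgrounds $x,y$ and a bit $e$, let $R_e(x,y)$ be the fraction of inactive sites where both equal $e$. For distinct programs, $R_e=Q_t(e,e)+o(1)$.

Average over the sites. Each of $\mathbb E\,\nu(c)^2$, $\mathbb E\,\nu(c)\nu'(c)$ and $\mathbb E\,\nu'(c)^2$ is an average of products $\prod_lR_{c_l}(x^l,y^l)$, where for each $l$ the members $x^l,y^l$ are independent and uniform. All three therefore equal $\prod_lQ_t(c_l,c_l)+o(1)$. It follows that

$$
\mathbb E\,(\nu(c)-\nu'(c))^2=o(1).\tag{4}
$$

Given the sites, draw $a$ and $b$ independently from $\nu'$. Unconditionally, the pairs $(a_l,b_l)$ are independent and symmetric, with $\Pr[a_l=b_l=e]=Q_t(e,e)+o(1)$. Changing them on an event of probability $o(1)$ makes their law exactly $Q_t^r$.

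Before this change, $\Pr[c\in[a,b]\mid\text{sites}]\le2^r\nu'(c)$. So the probability that $[a,b]$ has an unavailable point is at most

$$
2^r\sum_c\left(\frac1L+\mathbb E|\nu(c)-\nu'(c)|\right)=o(1).
$$

For a single connective $Q_t(1,1)=\tau_t^2$, so the marginal at a random site has variance $o(1)$. Each $\nu'(c)$ then converges in probability to a positive constant, and (4) gives the last claim. ∎

### 3.2 Selecting programs level by level

Fix a target $G$ of size at most $L^{1/8}$. We may remove gates that compute constants; constant outputs will be supplied by inactive sites. Let $H$ consist of the functions at the variables and gates of $G$, together with their negations. Set

$$
M=\lfloor L^{2/3}\rfloor,\qquad N=L^{19/24},\qquad m=\lceil L^{0.95}\rceil,\qquad \varepsilon=L^{-0.02}.
$$

Then $|H|M\le2N=o(L^{0.8})$. *Overwhelming probability* will mean $1-\exp(-\Omega(L^{1/4}))$.

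We construct families $\mathcal P_0\supseteq\mathcal P_1\supseteq\cdots$, where $\mathcal P_t$ depends only on the first $t$ levels and on auxiliary random choices. Level $t$ is *good* if:

- **(G1)** All programs in $\mathcal P_t$ have the same active set $W_t$ and put the same function on each of its sites, and $|W_t|\le L^{0.8}$.
- **(G2)** Every background has density within $L^{-0.2}$ of $\tau_t$.
- **(G3)** Any two backgrounds have relative distance within $L^{-0.01}$ of $d_t$.
- **(G4)** $\log_2|\mathcal P_t|\ge m-2tL^{0.81}\log_2L$.

For $t\le L^{1/8}$, the loss in (G4) is $o(m)$.

To construct $\mathcal P_0$, fix a string $u$ with $\lfloor\tau_0L\rfloor$ ones, and let $\rho$ correspond to $d_0$ in (2). Draw $2^{m+1}$ independent strings. Each bit copies $u$ with probability $\sqrt\rho$, and is otherwise a fresh bit of mean $\tau_0$. By Hoeffding's inequality, with positive probability all relative distances are $d_0+O(\varepsilon)$ and at least half the strings have $\tau_0L\pm L^{0.7}$ ones. Keep $2^m$ of these. Overwrite their first $2nM$ positions with $M$ copies of each literal. Level $0$ is now good.

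Suppose level $t$ is good. For each $h\in H$, *keep* the first $M$ sites carrying $h$, or all of them if there are fewer. Let $n_t(h)$ be the number kept. All other active sites are *surplus*.

On level $t+1$, first reveal which ports read active sites, and which active sites they read. Call a gate *touched* if it has such a port. With overwhelming probability at most $2kL^{0.8}$ gates are touched; otherwise we abandon the construction. The connectives are still unrevealed, and the other ports are independent and uniform on the inactive sites.

To *pin* a gate, reveal its connective and its remaining ports, and apply Lemma 5 to the current family. Choose one of the values $c$ that the lemma provides, and discard all programs that disagree with $c$. If the event in the lemma fails, use the most frequent value instead. Either way the family shrinks by a factor of at most $L$, and the gate carries the same function under all remaining programs.

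We process the level in three steps.

1. **Pin the touched gates in order.** If a gate has exactly one active port, that port reads a surplus site, and it can be blocked, choose a blocking value. In every other case choose $c=a$.

2. **Reveal most of the other gates.** Set aside $\lceil L^{0.81}\rceil$ untouched gates and reveal the rest. For a fixed program, the latter are independent bits of mean $\tau_{t+1}+O(L^{-0.2})$. By the inequalities of Hoeffding and Markov, with overwhelming probability at least half the family has a number of ones within $L^{0.8}$ of its expectation. Among these programs, retain those with the most common number of ones. This costs a factor of at most $2(L+1)$.

3. **Use the gates set aside to correct the density.** Let $Y$ be the number of background ones among the processed gates, minus $\tau_{t+1}$ times the number of those gates. It is the same for all remaining programs, and initially $|Y|=O(L^{0.8})$. Pin each remaining gate to $a$ or $b$, choosing the larger output if $Y\le0$ and the smaller output if $Y>0$.

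The programs that remain form $\mathcal P_{t+1}$. The costs just listed give (G4), so the family always has more than the $L$ members that Lemma 5 needs. Untouched gates are inactive, so the programs again agree on all active sites.

### 3.3 Recursion relations

**Densities.** The maximum and minimum of $f(a),f(b)$ have means $\tau_{t+1}\pm d_{t+1}/2$. In step 3, therefore, $Y$ has increments of size at most one and a drift toward zero of at least $d_{t+1}/2-o(1)$.

Suppose its final value exceeds $L^{0.8}$. Either it rose during a final stretch of at least $L^{0.8}-1$ steps with negative drift, or it had negative drift throughout and fell by only $O(L^{0.8})$. By Azuma's inequality and a union bound over the start of the stretch, both events have probability $\exp(-\Omega(L^{0.8}))$. The lower tail is symmetric. This proves (G2) at level $t+1$, even if the cycle repels ordinary trajectories.

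**Distances.** Condition only on the first $t$ levels and on $\mathcal P_t$. For two programs with backgrounds at relative distance $\delta_t$, the gates of the next level disagree independently, with probability $\Phi_t(\delta_t)+O(L^{-0.2})$. There are at most $2^{2m}$ pairs, and $\varepsilon^2L\gg m$. With overwhelming probability, all pairs therefore satisfy

$$
\delta_{t+1}=\Phi_t(\delta_t)+O(\varepsilon).\tag{5}
$$

This holds throughout $\mathcal P_t$, so it holds in the selected subfamily. The period map contracts near $d_0$. Iterating (5) keeps $\delta_t=d_t+O(\varepsilon)$, which gives (G3).

For the remaining estimates we use a comparison with binomial variables. When a gate is pinned, its triple $(f,a,b)$ has a fixed law given the past, and Lemma 5 fails with conditional probability $o(1)$. The conditional probability that the gate carries a given function, or is active, is therefore within $o(1)$ of a number depending only on its own active ports. These port patterns are independent between gates. Thus the counts below can be coupled above or below with binomial variables, and Chernoff bounds apply.

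**Active sites.** A new active gate must read a kept site, have at least two active ports, or have a single surplus port that was not blocked. The expected numbers of such gates are at most $O(N)$, $O(L^{0.6})$ and $(\beta_t+o(1))|W_t|$, respectively. With overwhelming probability,

$$
|W_{t+1}|\le(\beta_t+o(1))|W_t|+O(N).\tag{6}
$$

By (3), the ratio $|W_t|/d_t$ contracts by a fixed factor, apart from the additive term. Iterating gives $|W_t|=O(N)$, which completes (G1).

By induction, all levels up to $D$ are good with overwhelming probability.

**Amplification.** A gate whose only active port reads a kept site is pinned to $a$, whose bits are independent with mean $\tau_t$. Summed over ports, the probabilities of copying and of negating that site are $s_t^+$ and $s_t^-$. Fix $\eta>0$ with $(1-\eta)^q\Lambda>1$. With overwhelming probability,

$$
n_{t+1}(h)\ge\min\Big\{M,\ (1-\eta)\big(s_t^+n_t(h)+s_t^-n_t(\neg h)\big)\Big\}\tag{7}
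$$

whenever the right side is at least $L^{1/4}$.

It follows that $\min\{n_t(h),n_t(\neg h)\}$ is multiplied by at least $(1-\eta)s_t$ per level, subject to the cap $M$. Once it is $\Omega(L^{1/3})$, it reaches $M$ within $O(\log L)$ levels. Afterwards it never falls below $c_0M$, where $c_0>0$ depends only on the cycle and on $\eta$. We then say that $h$ is *established*. The literals are established at level $0$.

**Combination.** Let $\phi$ be obtained from a connective of the ensemble by fixing all but two inputs. Suppose $h_1,h_2$ are established and $\phi(h_1,h_2)\in H$. With probability $\Omega(M^2/L^2)$, a gate has this connective, reads kept copies of $h_1,h_2$ on the two ports, and has its other ports inactive and pinned to the required values. With overwhelming probability,

$$
n_{t+1}\big(\phi(h_1,h_2)\big)=\Omega(M^2/L)=\Omega(L^{1/3}).\tag{8}
$$

### 3.4 Simulating the target

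A blockable ensemble has a connective that is not affine. Indeed, every affine $f$ satisfies $\mathrm{lin}(f;a,b)\ge\mathbf 1[f(a)\ne f(b)]$, which precludes strictness in (1), and a nonconstant affine function has a linear input. A function that is not affine has a nonzero second difference. It therefore has a two-input restriction equal to AND up to negations of the inputs and output.

By De Morgan's law it suffices to establish $h=h_1\wedge h_2\in H$, given that $h_1,h_2$ and their negations are established at level $t$. By (8), one function $h'\in\{h,\neg h\}$ has $\Omega(L^{1/3})$ copies at levels $t+1$ and $t+2$. If some connective is not monotone, then $s^-_{t+1}>0$. In that case (7) gives $\Omega(L^{1/3})$ copies of $\neg h'$ at level $t+2$ as well.

If all connectives are monotone, both AND and OR occur as restrictions. To see this, note that a monotone function with no AND restriction is a disjunction or a constant. If all connectives had this form, $F$ would be nondecreasing and concave. The cycle would be a fixed point with

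$$
s(\tau)=F'(\tau)\le\frac{F(\tau)-F(0)}{\tau}\le1,
$$

contrary to assumption. The argument for OR is dual. So in this case (8) produces both $h$ and $\neg h$.

Each layer of $G$ is thus established within $A\log L$ further levels, for a constant $A$. If $G$ has depth at most $D/(A\log L)$, every program in $\mathcal P_D$ computes all its outputs on level $D$.

For a monotone ensemble and target, omit the negations from $H$ and from $\mathcal P_0$. Since $s^-_t=0$, Eq. (7) amplifies each function separately, and (8) supplies AND and OR.

There are $\exp(O(L^{1/8}\log L))$ targets, and the construction fails for each with probability $\exp(-\Omega(L^{1/4}))$. A union bound proves Theorem 1. ∎

## 4. Deep Circuits and Nearly Random Inputs

We now prove Theorem 2. Let the target compute $g$, which we may assume is nonconstant. With probability $1-o(1)$, the string $x$ has density $\tau_0+O(\varepsilon)$; fix such an $x$.

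Start with $2^m$ strings that agree with $x$ beyond position $\lfloor L^{0.995}\rfloor$ and have independent bits of mean $\tau_0$ up to that position. Write the literals on the first $2nM$ positions. By Hoeffding's inequality, we can choose the strings so that all densities are $\tau_0+O(\varepsilon)$ and all relative distances are $\Theta(L^{-0.005})$.

Omit steps 2 and 3 of the construction. A union bound over the family shows that every density follows $F$ with error at most $\varepsilon$ per level. Since the cycle attracts, every density stays within $O(\varepsilon)$ of $\tau_t$. Equation (5) still holds.

The period map has slope $\Lambda$ at zero, lies above the diagonal on $(0,d_0)$, and is increasing. Since $\varepsilon\ll L^{-0.005}$, Eq. (5) implies that all distances are $d_t+o(1)$ from some level $T_0$ onward, where

$$
\Lambda^{T_0/q}=L^{0.005+o(1)}.
$$

Before level $T_0$ we cannot use Lemma 5. Instead, pin each touched gate to the values given by a uniformly chosen member of the current family. Their law is within $o(1)$ of independent bits of mean $\tau_t$, and they are available except with probability $2^k/L$. Hence (7) holds, and (6) holds with $s_t$ in place of $\beta_t$. The literals remain established, and

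$$
|W_t|\le NL^{0.005+o(1)}=o(L^{0.8})\qquad(t\le T_0).
$$

From level $T_0$ on, use step 1 as before. The argument of Sec. 3 applies with a larger $A$, and proves the theorem for $D\le L^{1/8}$.

Suppose $D>L^{1/8}$. Then $g$ is established by level $O(L^{1/9}\log L)$. At that point replace $H$ by $\{g,\neg g\}$, and let $J_t$ count the active sites carrying any other function. Only a gate that reads one of these sites can become another. The expected number of such gates with a second active port is $O(J_t|W_t|/L)=o(J_t)$. Setting $J_t=0$ if the construction has failed, we get

$$
\mathbb E[J_{t+1}\mid\text{past}]\le(\beta_t+o(1))J_t .
$$

By (3) and Markov's inequality, $J_T=0$ at $T=\lfloor L^{1/8}\rfloor$, except with probability $\exp(-\Omega(L^{1/8}))$.

Fix any remaining program. Level $T$ now takes just two states, according to the value of $g$, and they differ at between $c_0M$ and $L^{0.8}$ sites. Let them evolve with no further selection. Their densities stay within $O(\varepsilon)$ of the cycle.

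At relative distance $\delta$, a gate distinguishes the two states with probability $(s_t+O(\delta+\varepsilon))\delta$. By Chernoff bounds their distance grows geometrically from period to period until it is a small constant. It then follows (5) to $d_t+o(1)$ and stays there. Each level fails to obey these estimates with probability $\exp(-\Omega(M))$.

The two states are therefore still distinct at level $D$, and any site where they differ computes $g$ or $\neg g$. A union bound over the levels and the $\exp(O(L^{1/9}\log L))$ targets proves Theorem 2. ∎

## 5. Analysis of Healing Ensembles

### 5.1 The density recursion

**Lemma 6.** *A healing ensemble has a fixed point $\tau^*\in[0,1]$ with $s(\tau^*)<1$ that attracts all of $(0,1)$. The set $B\subseteq\{0,1\}$ of points not attracted to $\tau^*$ is invariant, and every cycle in $B$ has gain greater than one.*

*Proof.* If $F$ is identically $0$ or $1$ the claim is trivial. Otherwise $F$ maps $(0,1)$ into itself. At a point of a boundary cycle, all connectives agree on the constant input. One of $s^\pm$ then vanishes, so $|F'|=s$ there.

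Since $|F'|\le s$, the polynomial $F(F(\tau))-\tau$ has negative slope at each interior zero. It therefore has at most one. If it has none, all interior orbits converge monotonically to the same endpoint $\tau^*$. There $s=|F'|\le1$, and equality is excluded by hypothesis.

If it has an interior zero $\tau^*$, uniqueness gives $F(\tau^*)=\tau^*$. By Sharkovskii's theorem [22], a continuous interval map with no orbit of period two has no periodic points other than fixed points. So for every $n$, the function $F^n(\tau)-\tau$ is positive on $(0,\tau^*)$ and negative on $(\tau^*,1)$.

The points of an orbit below $\tau^*$ thus increase, and those above it decrease. If both subsequences are infinite, $F$ exchanges their limits, so both limits equal $\tau^*$. Otherwise the orbit converges to an interior fixed point, which is again $\tau^*$.

Finally, a cycle in $B$ with gain below one would attract interior points, and gain one is excluded. ∎

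### 5.2 Coalescence of all inputs

Let $y_t$ be the trajectory of a fixed input with $\lfloor\tau^*L\rfloor$ ones. We show that, for any constant $\alpha$, there is a level $T_1=O(\log^3L)$ at which every input produces one of the three states $y_{T_1},0^L,1^L$, except with probability $L^{-\alpha}$. Distances in this section count sites.

Choose a small constant $\eta<1/(k+2)$. Let $U$ be the set of densities within $\eta$ of $\tau^*$, and $V$ the set at distance at least $\eta/(2k)$ from $B$. Call a step of a trajectory *irregular* if its density departs from the prediction of $F$ by more than a constant $\zeta\le\eta/2$. By Lemma 6 and compactness, we can choose $\zeta$ so that regular steps carry $V$ into $U$ in bounded time and never leave $U$. Except with exponentially small probability, $y$ has no irregular step in the first $L$ levels.

Let $T=\lceil C\log^2L\rceil$, with $C$ large. We need three facts about the first $L$ levels.

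**(a) Every trajectory has fewer than $J=\lceil\zeta^{-2}\rceil$ irregular steps.** By Hoeffding's inequality, the failure probability is at most $2^LL^J(2e^{-2\zeta^2L})^J$, which is exponentially small.

**(b) Every state at distance $w\ge1$ from $y_t$ comes within $w/2$ of $y$ in at most $T$ steps, unless one of the two densities is outside $U$ along the way.**

Change the ports of a gate from one state to the other, one port at a time. When both densities are in $U$, this shows that a distance $v$ is followed by a binomial distance $v'$ of mean at most $\lambda v$, where $\lambda=s(\tau^*)+O(\eta)<1$. For a small $\theta>0$ and some $c>0$,

$$
\mathbb E\,e^{\theta v'}\le\exp\big(\lambda v(e^\theta-1)\big)\le e^{(\theta-c)v}.
$$

Thus $\exp(\theta v_i+c\sum_{l<i}v_l)$ is a supermartingale while the densities remain in $U$. A given state violates (b) with probability at most $e^{\theta w-cwT/2}$. There are at most $L^w$ such states, so we can sum over states, $w$ and $t$.

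**(c) Suppose a state is at distance $w$, with $1\le w\le\eta L$, from a constant state on a cycle in $B$. Within $T$ steps, its distance from the constant trajectory leaves the interval $(w/2,\eta L]$.**

A distance $v\le\eta L$ from the constant state $e$ is followed by a binomial distance $v'$ with mean between $(s(e)-O(\eta))v$ and $kv$. So there are numbers $\lambda_e>0$, whose product around the cycle exceeds one, such that $\Pr[v'<\lambda_ev]\le e^{-\Omega(v)}$.

If $v$ exceeds a large constant, sum these probabilities along the geometrically growing sequence. The distance passes $\eta L$ within $O(\log L)$ steps, except with probability $e^{-\Omega(v)}$. If $v$ is below that constant, then $v'=0$ with probability bounded away from zero.

From anywhere in $(w/2,\eta L]$, the probability of staying in that interval for a further $O(\log L)$ steps is therefore $e^{-\Omega(w)}$. Over $T$ steps it is at most $L^{-(\alpha+4)w}$, if $C$ is large enough. The same union bound proves (c).

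Now take $J$ consecutive windows, each of a suitable length $O(T\log L)$. By (a), every trajectory has a window with no irregular step. Consider that window.

If the trajectory starts it outside $V$, one step brings its density within $\eta$ of a cycle in $B$. Apply (c) at most $\log_2L+1$ times. Either the state becomes constant, or its relative distance from the constant trajectory enters $(\eta,(k+1)\eta]$, which puts its density in $V$. From $V$ the density reaches $U$. Repeated use of (b) then merges the trajectory with $y$. Both outcomes are permanent, and the claim follows.

A circuit of depth $D\ge T_1$ can now be replaced by its first $T_1$ levels followed by a table with three entries. For the algorithm, cut the circuit into blocks of $T_1$ levels, and choose $\alpha$ so that with probability $1-o(1)$ the claim holds for every complete block. In parallel, compute the three candidate final states of each block and run each through the next block. Run the actual input through the first block. The true history is a path through these candidates, which pointer jumping finds in logarithmic time, as in the sampling algorithm of [2]. This proves Theorem 3. ∎

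## 6. Monotone, NOR and Chaotic Connectives

### 6.1 Ensembles without XOR

*A spreading ensemble is blockable if no connective has XOR or its negation as a two-input restriction.* This covers monotone, NAND, NOR and threshold gates.

Indeed, suppose $j$ is linear on $[a,b]$, so that $f=x_j\oplus g$ there. A nonconstant $g$ would give an XOR restriction. Hence $f$ is a literal on $[a,b]$, so $\mathrm{lin}=1$ and $f(a)\ne f(b)$. This proves the inequality in (1) for each connective separately.

Since $s>1$ somewhere, some connective depends on at least two inputs. Having no XOR restriction, it is not affine, so on some square its value at one corner differs from its values at the other three. Taking $a$ to be that corner and $b$ the opposite one makes (1) strict.

Theorems 1 and 3 thus classify all nonmarginal ensembles without XOR restrictions.

### 6.2 AND/OR circuits

If a fraction $p$ of the gates are OR and the rest are AND, then

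$$
F(\tau)=p\big(1-(1-\tau)^k\big)+(1-p)\tau^k,\qquad s=F'.
$$

The only cycles are fixed points, and the boundary gains are $kp$ and $k(1-p)$. Assume $p\ne1/k,\,1-1/k$.

An interior fixed point requires $k\ge3$ and $0<p<1$, in which case $F'$ strictly decreases and then strictly increases. By Rolle's theorem, $F'=1$ somewhere on each side of the fixed point, so $F'<1$ at it. The ensemble is therefore healing. In particular, the range $1/k<p<1-1/k$, regarded as hard in [2], can be evaluated in $O(\log^3L)$ time on all inputs.

### 6.3 Single connectives

Let a single connective, other than a literal, have an interior fixed point $\tau$. Then $\sum_{j\ge1}w_j=\tau(1-\tau)$ in (2), and some of this weight lies above degree one. Hence $s(\tau)>1$.

*Every single connective with an interior fixed point and no linear input therefore satisfies Theorem 1.* Examples are NOR, NAND, three-input majority, and the five-input connective of [2] with $F(\tau)=\tau^5+(1-\tau)^5$. Corollary 4(ii) applies to majority.

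The saturation of NOR circuits on random inputs is consistent with this. Our programs hold the density at the unstable fixed point, which a random input soon leaves.

### 6.4 Kauffman's ensembles

Let the truth table entries be independent with mean $p\in(0,1)$, and put $\sigma=2p(1-p)\le1/2$. Then $F\equiv p$ and $s\equiv k\sigma$. For $a,b$ at distance $j\ge1$, condition (1) reads

$$
j\,\sigma^{2^{j-1}}\le\sigma .
$$

This always holds, and it is strict for $j=3$. Spreading requires $k\ge3$, so every spreading Kauffman ensemble is blockable. Its fixed point is attracting.

The transition therefore lies exactly on the Derrida–Pomeau line. *Theorem 3 applies for $2kp(1-p)<1$, and Theorems 1 and 2 apply for $2kp(1-p)>1$.*

The best known marginal point turns out to be easy. The proof uses the freezing recursion of Flyvbjerg [23].

**Proposition 7.** *For $k=2$, $p=1/2$ and $D$ polynomial in $L$, the circuit has an equivalent of polynomial size and depth $O(\log^2L)$ with probability $1-o(1)$.*

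*Proof.* Call the inputs *live*. Call a gate live if its connective is nonconstant once the fixed values on its non-live ports are substituted. The live fraction $u_t$ satisfies

$$
\mathbb E[u_{t+1}\mid u_t]=u_t(1-u_t)+\tfrac78u_t^2=u_t-\tfrac18u_t^2 .
$$

Jensen's inequality gives $\mathbb Eu_t\le8/(t+8)$. Hence $\sum_{t<D}u_t\le\log^2L$ with probability $1-o(1)$.

A live gate with one live port merely copies or negates it, and can be bypassed. Give it the height of the live site it reads. Give a live gate with two live ports a height one greater than the larger of their heights, and give the inputs height zero.

Let $Z_t$ be the sum of $2^{\text{height}}$ over the live sites of level $t$. The two kinds of gate contribute at most $(1-u_t)Z_t$ and $4u_tZ_t$ to the conditional mean of $Z_{t+1}$. Thus $Z_t\exp(-3\sum_{l<t}u_l)$ is a supermartingale starting at $L$, and at level $D$ it is at most $L^2$ with probability at least $1-1/L$. All output heights are then $O(\log^2L)$. ∎

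## 7. Discussion

For the ensembles classified here, the parallel complexity of a typical circuit is decided by the gains of the short cycles of $F$. Slow saturation does not make a circuit hard, because a fluctuating state can still be independent of the input. Spreading damage makes it hard because it keeps exponentially many histories distinct. Selecting among them gives enough control to route and combine signals through wiring that was never designed.

For Kauffman's unbiased ensembles, the critical case $k=2$ collapses to polylogarithmic depth, while every $k\ge3$ is universal. In this model, chaos is compatible with computation throughout the chaotic phase, and the critical point does not support long sequential computations.

The results have several limits. The programs are found by an exponentially large search, so the reduction is nonuniform. Theorem 2 leaves $o(L)$ input bits to be chosen after the circuit is seen, and we have not proved hardness when every bit is random, which is the original setting of [2]. The exponents $1/8$ and $1/9$ have not been optimized.

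Two families of ensembles also remain unclassified. One consists of the other marginal cases, including two-input AND/OR circuits at $p=1/2$. The other consists of spreading ensembles that are neither affine nor blockable. When most gates are XORs, unwanted signals multiply whatever the background, so a proof of hardness would need a different way to represent the computation.
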